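# A Short NP-Completeness Proof for the Minimum Cost Path Problem for Plug-in Hybrid Electric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arslan, Yıldız and Karaşan showed that finding a minimum cost path for a plug-in hybrid electric vehicle in a network with refueling and battery switching stations is NP-complete. We give a short proof by a direct reduction from Partition. All prices in our construction equal one, so the cheapest way to drive a feasible route costs exactly its length. The problem is thus hard even in acyclic networks with a single price and a single refueling station. As in the original formulation, a solution is a simple path together with the purchases made along it. This convention is used only for membership in NP.

*Keywords:* plug-in hybrid electric vehicles, minimum cost path, NP-completeness, Partition

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) can drive on electricity or on gasoline, and it stores a limited amount of each. Planning a long trip therefore involves choosing a route, the stops on it and the purchases at each stop. Arslan et al. (2015) formalized this task as the minimum cost path problem for PHEVs (MCPP-PHEV) and proved that it is NP-complete.

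Their proof starts from the shortest weight-constrained path problem (SWCPP). It rescales the weights, subdivides every arc, and encodes the length of that arc in the electricity price of a new station. The scaling factor is chosen so that all these prices are positive and below the price of gasoline. This makes switching the battery the preferred action, which in turn determines the cost of a route.

Hardness is also known for other models of hybrid vehicles. Schwan and Strehler (2016) allow each arc its own consumption functions, so their problem contains the SWCPP as a special case. Nejad et al. (2017) require a single operating mode on each road segment. Neither feature is available in the MCPP-PHEV, where consumption is proportional to distance and an arc may be split freely between the two modes.

Our proof borrows two ideas. From Arslan et al. (2015) we take the use of a tank that is filled only at the origin as a budget for the whole trip, with switching stations resetting the battery on the way. The chain of two-way choices is the classical means of reducing Partition to the SWCPP (Garey and Johnson 1979, problem ND30; it is written out in Goodrich and Pszona 2014, Section 2.1). What we add is the choice itself: a direct road that needs gasoline, or a longer detour through a switching station that does not. There are two contributions:

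- We prove NP-completeness, in the original simple-path formulation, without rescaling, without designing prices and without comparing the two driving modes. The reduction starts from Partition itself, so it also bypasses the SWCPP.
- We show that price differences play no role in the hardness, which persists when every unit of energy has the same price.

## 2. Minimum Cost Path Problem for PHEVs (MCPP-PHEV)

We recall the model of Arslan et al. (2015). All input numbers are rational and written in binary.

**Definition 1.** A *vehicle* is a tuple $\langle \overline P,\underline P,\overline G,\underline G,\varepsilon,\rho\rangle$. Its battery level must stay in $[\underline P,\overline P]$ and its tank level in $[\underline G,\overline G]$. Driving one mile consumes either $\varepsilon$ kWh of electricity or $\rho$ gallons of gasoline.

**Definition 2.** A *network* is a directed graph $(N,A)$ with positive arc lengths. Each node $i$ may have a battery switching station, a refueling station, or both. Their unit prices are $c_i^e>0$ and $c_i^g>0$, respectively.

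**Definition 3.** A *solution* is a simple path from an origin $s$ to a destination $t$, together with the following decisions, which must keep both levels within their bounds.

- The length of each arc on the path is divided between electricity and gasoline, in any proportion.
- At a refueling station, the vehicle may buy any amount of gasoline.
- At a switching station, the vehicle may exchange its battery for a full one, thereby buying the difference in charge.

If $e_i^+$ and $g_i^+$ are the amounts bought at node $i$, the *cost* of the solution is $\sum_i (c_i^e e_i^+ + c_i^g g_i^+)$.

The path is simple because Arslan et al. (2015) represent a solution by an incidence vector and one pair of purchases per node. Repeated nodes are discussed in Section 2.2. The MCPP-PHEV is the following decision problem.

INSTANCE: A vehicle, a network, nodes $s$ and $t$, initial levels $P_s,G_s$, required final levels $P_t,G_t$, and a budget $C>0$.

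QUESTION: Is there a solution of cost at most $C$ that starts at $s$ with levels $P_s,G_s$ and reaches $t$ with levels at least $P_t,G_t$?

### 2.1. NP-Completeness

We use two standard facts. First, the feasibility of a system of linear inequalities with rational coefficients can be decided in polynomial time (Khachiyan 1979). Second, the following problem, Partition, is NP-complete (Karp 1972; Garey and Johnson 1979, problem SP12).

INSTANCE: Positive integers $a_1,\dots,a_n$, whose sum we denote by $2B$.

QUESTION: Is there a set $S\subseteq\{1,\dots,n\}$ such that $a(S):=\sum_{i\in S}a_i$ equals $B$?

**Theorem 1.** *The MCPP-PHEV is NP-complete. It remains so when the network is acyclic, all prices equal 1, and the only refueling station is at the origin.*

*Proof.* For membership in NP, take as certificate the path and the set of nodes where the battery is switched. Once these are fixed, all levels and the cost are affine functions of the purchases and of the electric mileages on the arcs. The remaining requirements then form a linear system of polynomial size, whose feasibility can be checked in polynomial time.

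For hardness, take an instance of Partition and let $L=4B$, so that $2a_i\le L$ for every $i$. Join nodes $s=u_0,u_1,\dots,u_n=t$ by the $n$ triangles of Figure 1. Triangle $i$ offers a *direct arc* $(u_{i-1},u_i)$ of length $L+a_i$, and a *detour* $u_{i-1}\to w_i\to u_i$ whose arcs have lengths $2a_i$ and $L$.

```
                  w_i
                ↗     ↘
         2a_i ↗         ↘ L
            ↗             ↘
     u_{i-1} ─────────────→ u_i
                L + a_i
```

Figure 1: Triangle $i$

Every node has a switching station, only $s$ has a refueling station, and all prices are 1. The vehicle is $\langle L,0,B,0,1,1\rangle$, so a full battery lasts $L$ miles and a full tank lasts $B$ miles. Set $P_s=G_s=P_t=G_t=0$ and $C=nL+3B$. This instance is built in polynomial time.

A path from $s$ to $t$ is determined by the set $S$ of triangles in which it takes the direct arc. Its length is

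$$
nL+a(S)+2\bigl(2B-a(S)\bigr)=C+B-a(S). \tag{1}
$$

Suppose that some solution on this path costs at most $C$. The vehicle starts empty, so it pays at least 1 for every mile. Hence the length (1) is at most $C$, which gives $a(S)\ge B$. The direct arc of triangle $i$ exceeds the battery range by $a_i$ miles, so it consumes at least $a_i$ gallons. Only one tank of gasoline is available, which gives $a(S)\le B$. Therefore $a(S)=B$.

Conversely, suppose that $a(S)=B$, and follow the corresponding path. Fill the tank at $s$, switch the battery at every node of the path before $t$, and use gasoline only when the battery is empty. Detours then consume no gasoline and the direct arcs consume exactly $a(S)=B$ gallons, so the vehicle reaches $t$ with an empty tank. Its battery is empty as well, because the last arc has length at least $L$. Everything bought has been consumed, so the cost equals the length (1), which is $C$. □

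### 2.2. Extensions

The same proof covers two variants of the model.

The first is ***partial recharging***, in which a station may sell any amount of electricity that fits in the battery. The inequalities $a(S)\ge B$ and $a(S)\le B$ were derived without using the rule that a switched battery is full, and the solution built in the converse remains available. For membership in NP, the path alone serves as the certificate. Theorem 1 therefore holds for this variant.

The second is ***non-simple paths***, which Arslan et al. (2015) accommodate by making up to $|N|$ copies of each node. Our network is acyclic, so hardness holds whatever revisits are allowed. With one set of variables per visit, the membership argument applies under any polynomial bound on the number of visits, including the bound $|N|$. Walks with no such bound lie outside the original solution format, and for them we claim only NP-hardness.

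## 3. Conclusion

In our construction the vehicle can shorten its trip by $a_i$ miles by spending $a_i$ gallons from a tank that cannot be refilled. Choosing these shortcuts is the Partition problem. The hardness of the MCPP-PHEV thus follows from the two range limits alone, even when electricity and gasoline cost the same everywhere.
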